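# Indirect Field-Oriented Control of Current-Fed Induction Motors Has Global Robustness Margin Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect field-oriented control of induction motors relies on an estimate $\hat R$ of the rotor resistance $R$. It has been known since 1996 that its steady state is unique for all loads exactly when $\hat R/R\le3$. We prove that three is also the exact margin for global orbital stability of the current-fed motor. Let the integral time of the PI speed loop be at least three estimated rotor time constants. Then the drive is globally orbitally stable for every constant load: with any proportional gain if $\hat R/R\le2$, and under an explicit bound on that gain if $2<\hat R/R\le3$. A second result allows shorter integral times. It shows that every PI with real nominal poles tolerates $1/4\le\hat R/R\le8/5$, at any load and bandwidth. The proofs combine an explicit Mexican sombrero energy function with averaged passivity inequalities. The conclusions carry over to direct field orientation with estimated flux and, semiglobally for $\hat R/R<3$, to the voltage-fed motor with fast PI current loops.

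*Keywords:* orbital stabilization, passivity-based control, induction motors, field-oriented control, robustness.

## 1 Introduction

An induction motor running at constant speed has rotating currents and fluxes, so regulating it is a problem of orbital stabilization. Yi, Ortega, Wu and Zhang [15] solve such problems by assigning an energy function whose minimum is a closed curve, a *Mexican sombrero*. For the induction motor their design recovers direct field-oriented control (FOC) [4], which needs the rotor flux. Industrial drives seldom measure the flux and commonly use the *indirect* version (IFOC). Its relation to energy shaping is left open in [15].

The difficulty with IFOC is its dependence on the rotor resistance, which changes considerably with temperature. Let $\kappa=\hat R/R$. For $\kappa=1$ global stability was proved in [13]. For $\kappa\ne1$, de Wit, Ortega and Mareels [7] showed that the steady state is unique for all loads if and only if $\kappa\le3$. They also gave conditions for boundedness, stability and instability. Bifurcations and tuning rules were studied in [2,3,5], and the linearized torque loop in [1].

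The closest global results are those of Bazanella and Reginatto [2,14]. The test in [14] decides whether a *quadratic* Lyapunov function exists for given load, gains and mismatch. Adaptive and supervisory schemes [6,9] avoid the question by changing the controller. To our knowledge, it has remained unknown whether any fixed tuning of standard IFOC is globally stable over the whole range in which its steady state is unique.

This paper shows that such tunings exist and gives them explicitly. Let $K_P,K_I$ be the speed loop gains and $D$ the inertia. If

$$
\frac{K_I}{K_P}\le\frac{\hat R}{3},\qquad \frac{K_P}{D}<4\hat R+12\frac{K_I}{K_P},
$$

then the current-fed drive is globally orbitally stable for all constant loads **if and only if** $\kappa\le3$. For $\kappa\le2$ the second inequality is not needed. Both inequalities involve only nominal data.

The paper is organized as follows. Section 2 recalls the controllers and Section 3 formulates the problem. Section 4 contains the main results. Sections 5 and 6 apply them to direct FOC with estimated flux and to the voltage-fed motor. Section 7 concludes.

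*Notation.* Planar vectors are written as complex numbers, and a bar denotes conjugation. $\mathbb S$ is the unit circle. GAS and LES stand for globally asymptotically stable and locally exponentially stable.

## 2 Background on Field-Oriented Control

We use the current-fed model of [15], with inertia $D>0$, viscous friction $B\ge0$ and constant load $\tau_L$:

$$
\dot\psi=-R\psi+i\omega\psi+Ru,\qquad D\dot\omega=\operatorname{Im}(\bar\psi u)-B\omega-\tau_L. \tag{1}
$$

Here $\psi\in\mathbb C$ is the rotor flux, $u\in\mathbb C$ the stator current and $\omega$ the speed. The flux and speed references are constants $\beta>0$ and $\omega_\star$. The torque command is

$$
\tau_d=-K_P(\omega-\omega_\star)+\tau_I,\qquad \dot\tau_I=-K_I(\omega-\omega_\star),\qquad K_P,K_I>0. \tag{2}
$$

The sombrero controller of [15], with integral action added, is $u=(\beta+i\tau_d/\beta)\psi/|\psi|$. When $\psi$ is not measured, one may run it on a copy of the flux equation with $\hat R>0$:

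$$
u=\Big(\beta+i\frac{\tau_d}{\beta}\Big)\frac{\hat\psi}{|\hat\psi|},\qquad
\dot{\hat\psi}=-\hat R\hat\psi+i\omega\hat\psi+\hat Ru. \tag{3}
$$

Writing $\hat\psi=\hat\beta e^{i\rho}$ gives $\dot{\hat\beta}=-\hat R(\hat\beta-\beta)$ and $\dot\rho=\omega+\hat R\tau_d/(\beta\hat\beta)$. As is well known, the restriction to the invariant circle $\hat\beta=\beta$ is IFOC:

$$
u=e^{i\rho}\Big(\beta+i\frac{\tau_d}{\beta}\Big),\qquad \dot\rho=\omega+\frac{\hat R}{\beta^2}\tau_d. \tag{4}
$$

See [10] for both schemes.

## 3 Problem Formulation

The closed loop (1), (2), (4) evolves on $\mathbb S\times\mathbb R^4$. Define

$$
z=\frac{e^{-i\rho}\psi}{\beta},\quad h=-\frac{\kappa K_P}{\beta^2}(\omega-\omega_\star),\quad \xi=\frac{\kappa\tau_I}{\beta^2},\quad s=h+\xi,
$$

and the constants

$$
k=\frac{K_P}{D\hat R},\quad \alpha=\frac{K_I}{K_PR},\quad \nu=\frac{B}{DR},\quad L=\frac{\kappa^2(\tau_L+B\omega_\star)}{\beta^2},\quad c=\kappa-1,\quad g=\kappa+1.
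$$

In Sections 3–5 the time variable is $Rt$. The flux equation and the normalized torque are

$$
\dot z=-(1+is)z+1+\frac{is}{\kappa},\qquad T:=\frac{\kappa^2}{\beta^2}\operatorname{Im}(\bar\psi u)=\kappa s\operatorname{Re}z-\kappa^2\operatorname{Im}z. \tag{5}
$$

For $\kappa\neq1$ define $m=x+iy$ by $\bar z=(1+cm)/\kappa$. The closed loop becomes

$$
\dot m=1-(1-is)m, \tag{6}
$$

$$
T=s(1+cx)+c\kappa y=s+c(\dot y+gy), \tag{7}
$$

$$
\dot h=-k(T-L)-\nu h,\qquad \dot\xi=\alpha h. \tag{8}
$$

The angle $\rho$ has dropped out. An equilibrium of this system, with $\xi=\xi_\star$, therefore corresponds to an invariant circle $\mathcal A$ in the original state space. This circle is a periodic orbit unless the stator frequency $\omega_\star+R\xi_\star$ is zero. We call the drive *globally orbitally stable* if (5), (8) has a GAS equilibrium, or equivalently if $\mathcal A$ is GAS.

For constant $s=\xi$, the steady state of (6) and the corresponding torque are

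$$
m_0(\xi)=x_0+iy_0=\frac{1}{1-i\xi},\qquad \varphi(\xi)=\xi+cg\,\frac{\xi}{1+\xi^2}.
$$

Equilibria are given by $h=0$, $m=m_0(\xi_\star)$ and $\varphi(\xi_\star)=L$. The derivative of $\xi/(1+\xi^2)$ takes values in $[-1/8,1]$, with its minimum at $\xi^2=3$. Since $cg=\kappa^2-1$, we recover the following facts from [7].

- If $\kappa\le3$, then $\varphi$ is an increasing bijection of $\mathbb R$. If $\kappa<3$, then $\inf\varphi'>0$.
- If $\kappa>3$, there is an open interval of loads with three equilibria.

All solutions of (6)–(8) are bounded. Indeed, (6) gives

$$
|m(t)|-1\le\big(|m(t_0)|-1\big)e^{-(t-t_0)},\qquad t\ge t_0, \tag{9}
$$

and $\eta=h/k+cy$ satisfies

$$
\dot\eta=-(k+\nu)\eta-\xi+L+c(k+\nu-g)y,\qquad \dot\xi=\alpha k(\eta-cy). \tag{10}
$$

This is a Hurwitz linear system with a bounded input. What must be excluded is sustained oscillation.

**Remark 1.** If $\kappa=1$, then $|z-1|$ decays as $e^{-t}$ and $|T-s|\le(1+|s|)|z-1|$. Thus (8) is a Hurwitz system with exponentially vanishing perturbations of its matrix and its input. The equilibrium is GAS and LES for all gains, as in [13]. The proofs below assume $\kappa\ne1$.

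## 4 Main Results

We first construct an energy function for $\kappa>1$ and a storage function for $\kappa<1$. An averaged inequality then handles large gains. The stability theorems are in Section 4.4.

### 4.1 A Mexican sombrero for the detuned drive

We measure the flux from the steady state selected by the *current value of the integrator*:

$$
\mu=m-m_0(\xi).
$$

This device is familiar from singular perturbations [8, Ch. 11]. Here an exact cancellation makes a separation of time scales unnecessary.

**Proposition 1.** *Assume*

$$
1<\kappa\le3,\qquad \alpha\le1,\qquad kc<8(1+\alpha).
$$

*Set*

$$
\lambda=2(1+\alpha),\quad \delta=\frac1k-\frac{c}{4\lambda},\quad q=\frac{g-\nu}{k}-1+\frac{\alpha}{g},\quad P=\frac{1}{2g\delta-q},\quad \zeta=\frac hk+cy+\frac{\xi-L}{g}.
$$

*Then, for every load,*

$$
H=\frac P2\zeta^2+\frac{c\lambda}{2}|\mu|^2+\frac1{\alpha g}\int_{\xi_\star}^{\xi}\big(\varphi(r)-L\big)\,dr \tag{11}
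$$

*is proper, positive definite about the equilibrium, and satisfies $\dot H<0$ at every other point. Hence the equilibrium is GAS. If $\kappa<3$, it is globally exponentially stable, with constants independent of $L$.*

**Proof.** We have $\delta>0$ by assumption. Since $cg\le8$ and $\alpha<\kappa$,

$$
g\delta-q\ge1-\frac\alpha g-\frac1{1+\alpha}=\frac{\alpha(\kappa-\alpha)}{g(1+\alpha)}>0.
$$

In particular $P>0$. The definitions give

$$
\frac{\varphi(\xi)-L}{g}=\zeta-\frac hk-c\operatorname{Im}\mu. \tag{12}
$$

The variables $(\zeta,\mu,\xi)$ are global coordinates and $\varphi$ is an increasing bijection. So $H$ is proper and positive definite.

From (6)–(8) and $m_0'=im_0^2$ we obtain

$$
\dot\zeta=-g\zeta+qh,\qquad \dot\mu=-(1-is)\mu+ih\,m_0(1-\alpha m_0).
$$

Put $\Pi=1-\lambda m_0+\lambda\alpha m_0^2$. Since $\operatorname{Im}\mu=\operatorname{Re}(i\bar\mu)$,

$$
\frac{d}{dt}\frac{\lambda|\mu|^2}{2}-h\operatorname{Im}\mu
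=-\lambda\Big|\mu+\frac{ih\Pi}{2\lambda}\Big|^2+\frac{|\Pi|^2}{4\lambda}h^2. \tag{13}
$$

Now $|m_0|^2=\operatorname{Re}m_0=x_0$ and $\operatorname{Re}m_0^2=2x_0^2-x_0$. Therefore

$$
|\Pi|^2=1+\lambda(\lambda-2-2\alpha)x_0+\lambda\alpha(\lambda\alpha+4-2\lambda)x_0^2
=1-4\alpha^2(1-\alpha^2)x_0^2\le1,
$$

whatever the value of $\xi$.

By (12), the last term of (11) has derivative $h\zeta-h^2/k-ch\operatorname{Im}\mu$. Adding the three contributions and using $1+Pq=2g\delta P$ yields

$$
\dot H\le-Pg(\zeta-\delta h)^2-P\delta(g\delta-q)h^2-c\lambda\Big|\mu+\frac{ih\Pi}{2\lambda}\Big|^2. \tag{14}
$$

Thus $\dot H\le-\epsilon(h^2+\zeta^2+|\mu|^2)$ for some $\epsilon>0$ independent of $L$. By (12), the right side vanishes only at the equilibrium.

If $\kappa<3$, then $0<1-cg/8\le\varphi'\le\kappa^2$, and $m_0$ is $1$-Lipschitz. By (12), both $H$ and $h^2+\zeta^2+|\mu|^2$ are then comparable to the squared distance from the equilibrium, uniformly in $L$. This proves the last claim. ∎

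### 4.2 Passivity when the resistance is underestimated

The next result concerns only the motor and the PI. Recall that $h$ is proportional to the speed error.

**Proposition 2.** *Let $\kappa<1$, $d=1-\kappa$ and $0\le\theta\le1/3$. Consider (6), (7) with $s=h+\xi$ and $\dot\xi=\theta\kappa h$, where $h$ is any continuous input. Put $a=x_0(\xi)-x$, $b=y-y_0(\xi)$ and*

$$
S=\tfrac12a^2+\tfrac12(\xi^2+\kappa)(a^2+b^2).
$$

*Whenever $|m|\le1$,*

$$
h\big(T-\varphi(\xi)\big)-d\,\dot S\ge\kappa^3h^2. \tag{15}
$$

*If $\theta=0$, then $\kappa^3$ may be replaced by $\kappa^2$.*

**Proof.** Let $w=1-x\ge0$ and note that $|\mu|^2=a^2+b^2\le4$. We have

$$
\begin{aligned}
\dot a&=-a+\xi b+hy-2\theta\kappa x_0y_0h,\\
\dot b&=-b-\xi a+hx-\theta\kappa x_0(2x_0-1)h,\\
T-\varphi(\xi)&=\kappa h+d(hw+\xi a-\kappa b).
\end{aligned}
$$

Using $ay+bx=ay_0+bx_0$, substitution gives the identity

$$
\frac{h(T-\varphi)}{d}-\dot S=w\Big(h-\frac b2\Big)^2+Q+\kappa\Big[\frac{h^2}{d}-h(\Gamma b+E)+a^2+b^2\Big], \tag{16}
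$$

where

$$
\begin{aligned}
Q&=(1+\xi^2)a^2-\xi ab+(\xi^2-w/4)b^2,\\
\Gamma&=1+x_0-\theta(\xi^2+\kappa)x_0(2x_0-1),\\
E&=\big(1-2\theta(1+\kappa x_0)\big)y_0a+\theta\xi|\mu|^2.
\end{aligned}
$$

We claim that

$$
Q\ge\xi^2(a^2+b^2/4). \tag{17}
$$

Since $w=\xi^2x_0+a\le\xi^2+a$, it is enough to prove

$$
\tfrac12a^2+\tfrac12(a-\xi b)^2\ge\tfrac14ab^2. \tag{18}
$$

This is clear for $a\le0$, so let $a>0$. The constraint $|m|\le1$ reads $(1+\xi^2)|\mu|^2\le\xi^2+2a-2\xi b$. In particular $b^2\le\xi^2+2a-2\xi b$. There are three cases.

i) If $|b|\le|\xi|$, the right side of (18) is at most $|\xi ab|/4$. The left side is at least $(\sqrt2-1)|\xi ab|$.

ii) If $|b|>|\xi|$ and $\xi b\ge0$, then $b^2\le2a$. The right side is at most $a^2/2$.

iii) If $|b|>|\xi|$ and $\xi b<0$, then $b^2\le2a+3|\xi b|$. The right side is at most $a^2/2+3|\xi ab|/4$, and the left side is at least $a^2+|\xi ab|$.

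This proves (17).

Since $0\le\theta(\xi^2+\kappa)x_0\le1$, the number $\Gamma$ lies between $1+x_0$ and $2-x_0$. Hence $1\le\Gamma\le2$ and $h^2-\Gamma hb+b^2\ge0$. Also, by $|y_0|\le|\xi|$, the Cauchy–Schwarz inequality and (17),

$$
E^2\le\xi^2\big(|a|+\tfrac23|\mu|\big)^2\le\tfrac79\,\xi^2(3a^2+|\mu|^2)\le4Q.
$$

Write $1/d=1+\kappa+\kappa^2/d$. The right side of (16) is then at least

$$
\frac{\kappa^3}{d}h^2+\Big(\kappa h-\frac E2\Big)^2+Q-\frac{E^2}{4}\ge\frac{\kappa^3}{d}h^2,
$$

which proves (15).

If $\theta=0$, then $|\Gamma b+E|=|(1+x_0)b+y_0a|\le2|\mu|$. The bracket in (16) is at least $(1/d-1)h^2=\kappa h^2/d$, which gives the constant $\kappa^2$. ∎

### 4.3 Averaged passivity and arbitrary gains

A *stationary pair* is a stationary random process $(s(t),m(t))$, $t\in\mathbb R$, whose paths are uniformly bounded, continuous and satisfy (6). By (9), such paths have $|m|\le1$. We write $\langle\cdot\rangle$ for expectation and $\tilde f=f-\langle f\rangle$. We use repeatedly that $\langle\dot f\rangle=0$ when $f$ is stationary and $f,\dot f$ are bounded.

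**Proposition 3.** *Every stationary pair satisfies*

$$
\big\langle\tilde s\,(s+\dot y+\gamma y)\big\rangle\ge0\qquad\text{for all }\gamma\in[0,4]. \tag{19}
$$

**Proof.** We first show that

$$
\langle|\dot m|^2\rangle\le\langle\tilde s^2\rangle. \tag{20}
$$

The function $U=1-|m|^2\ge0$ satisfies $\dot U=|1-m|^2-U$. Averaging the derivatives of $U$ and of $\log(U+\epsilon)$, with $\epsilon>0$, gives

$$
\langle|1-m|^2\rangle=\langle U\rangle,\qquad \Big\langle\frac{|1-m|^2}{U+\epsilon}\Big\rangle\le1. \tag{21}
$$

The quantity $(1-is)(1-m)=\dot m-is$ has mean $-i\langle s\rangle$. Applying Cauchy–Schwarz with weight $U+\epsilon$, and letting $\epsilon\to0$, we get

$$
\langle s\rangle^2\le\langle(1+s^2)U\rangle.
$$

Next take the squared modulus of $\dot m+(m-1)=ism$ and average. The cross term is a derivative, so

$$
\langle|\dot m|^2\rangle=\langle s^2|m|^2\rangle-\langle U\rangle=\langle s^2\rangle-\langle(1+s^2)U\rangle.
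$$

This proves (20).

Now set $J=\langle\tilde s(s+\dot y)\rangle$, $C=\langle\tilde s\tilde m\rangle$, $v=\langle|\tilde m|^2\rangle$ and $F=\tilde s-i\dot m$. By (20), $\langle|F|^2\rangle\le2J$, so $J\ge0$. Moreover $\langle F\tilde m\rangle=C$, because $\dot m\tilde m$ is a derivative. Hence

$$
|C|^2\le2Jv. \tag{22}
$$

Averaging the derivative of $|\tilde m|^2$ gives $v=\operatorname{Re}(i\langle m\rangle\bar C)$. The first identity in (21) says that $\langle x\rangle=\langle|m|^2\rangle$, which implies $|2\langle m\rangle-1|\le1$. Therefore

$$
2v\le\operatorname{Im}C+|C|.
$$

The left side of (19) equals $J+\gamma\operatorname{Im}C$, so only the case $\operatorname{Im}C<0$ needs attention. In that case $v>0$ and

$$
|C|^2\ge(2v+|\operatorname{Im}C|)^2\ge8v|\operatorname{Im}C|.
$$

By (22), $J\ge4|\operatorname{Im}C|$. ∎

We now use these inequalities as quadratic constraints, in the spirit of [12]. Testing them on invariant measures spares us a Lyapunov function.

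**Proposition 4.** *Assume one of the following.*

- *H1: $\kappa<1$ and $\alpha\le\kappa/3$.*
- *H2: $1<\kappa\le2$, $\alpha\le1$ and $k\ge4\alpha$.*
- *H3: $\kappa\ne1$ and $\alpha\le k\,a_\kappa$, where $a_\kappa=\min\{\kappa^2,2-\kappa\}$.*

*Then, for every load, the equilibrium of (6)–(8) is GAS and LES.*

**Proof.** *Step 1: inequalities satisfied by the motor.* Given a stationary pair, define $T$ by (7), let $\xi$ be the bounded solution of $\dot\xi=\alpha(s-\xi)$, and put $h=s-\xi$. Under H$j$ we have $I_j\ge0$, where

$$
I_1=\langle hT\rangle-\kappa^3\langle h^2\rangle,\qquad
I_2=\langle\tilde s(s+\dot y+(g+1)y)\rangle,\qquad
I_3=\langle\tilde sT\rangle-a_\kappa\langle\tilde s^2\rangle.
$$

For $I_1$, average (15) with $\theta=\alpha/\kappa$, noting that $h\varphi(\xi)$ is a derivative. For $I_2$, use (19) with $\gamma=g+1\le4$. For $I_3$ with $\kappa<1$, apply Proposition 2 with $\theta=0$ and the constant $\langle s\rangle$ in the role of $\xi$. For $I_3$ with $1<\kappa<2$, use (19) and $T=(2-\kappa)s+c(s+\dot y+gy)$.

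Since $\langle h\rangle=0$, each $I_j$ is a quadratic form in the fluctuations. Suppose that $\tilde y$ is obtained from $\tilde s$ through a stable proper filter $Z$. Then $I_j$ is the integral of $\pi_j(p,Z(p))$ over $p\in i\mathbb R$ against the spectral measure of $\tilde s$. With $G=1+c(p+g)Z$, the integrands are

$$
\pi_1=\operatorname{Re}\Big[\overline{\Big(\frac{p}{p+\alpha}\Big)}G\Big]-\kappa^3\Big|\frac p{p+\alpha}\Big|^2,\quad
\pi_2=\operatorname{Re}[1+(p+g+1)Z],\quad
\pi_3=\operatorname{Re}G-a_\kappa.
$$

*Step 2: the speed loop reverses them.* For a bounded stationary solution of the closed loop, the linear relations $T=s+c(\dot y+gy)$ and (8) show that $\tilde y$ is obtained from $\tilde s$ through

$$
Z_{\rm cl}(p)=-\frac{1+M(p)/k}{c(p+g)},\qquad M(p)=\frac{p(p+\nu)}{p+\alpha}.
$$

The corresponding $G$ is $-M/k$. We claim that under H$j$,

$$
\pi_j(p,Z_{\rm cl}(p))<0\qquad\text{for all }p\in i\mathbb R\setminus\{0\}. \tag{23}
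$$

Write $\Omega=|p|^2$. For $j=1$ and $j=3$,

$$
\pi_1=-\Big(\frac\nu k+\kappa^3\Big)\frac{\Omega}{\alpha^2+\Omega}<0,\qquad
\pi_3=\frac{(\alpha-\nu)\Omega}{k(\alpha^2+\Omega)}-a_\kappa<\frac\alpha k-a_\kappa\le0.
$$

For $j=2$, let $A=(p+g+1)/(p+g)$, so that $\pi_2=1-c^{-1}\operatorname{Re}[A(1+M/k)]$. Since $\alpha\le1$,

$$
\operatorname{Re}A=1+\frac g{g^2+\Omega},\qquad
\operatorname{Re}\frac{Ap^2}{p+\alpha}=\frac{\Omega\,[(1-\alpha)\Omega-g(g+1)\alpha]}{(g^2+\Omega)(\alpha^2+\Omega)}>-\frac{g(g+1)\alpha}{g^2+\Omega}.
$$

Also $\operatorname{Re}[Ap/(p+\alpha)]\ge0$, because $A$ and $p/(p+\alpha)$ have arguments of opposite signs in $(-\pi/2,\pi/2)$. As $k\ge4\alpha\ge(g+1)\alpha$, we obtain $\operatorname{Re}[A(1+M/k)]>1\ge c$. This proves (23).

*Step 3: local stability.* The linearization of (6) at the equilibrium has, from $s$ to $y$, the transfer function

$$
Y(p)=\frac{p+1-\xi_\star^2}{(1+\xi_\star^2)\,[(p+1)^2+\xi_\star^2]}.
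$$

Take $s=\xi_\star+\epsilon\cos(\varpi t+\phi)$, with $\varpi\ne0$ and $\phi$ uniform on $\mathbb S$. Together with the periodic solution of (6), this is a stationary pair. Up to $O(\epsilon^2)$, the signals $\tilde y$ and $\dot y$ are given by the linearization. Thus $I_j=\frac12\epsilon^2\pi_j(i\varpi,Y(i\varpi))+O(\epsilon^3)$, and Step 1 gives $\pi_j(i\varpi,Y(i\varpi))\ge0$. By (23), $Y\ne Z_{\rm cl}$ on $i\mathbb R\setminus\{0\}$.

The characteristic polynomial of the linearized closed loop is the monic quartic

$$
\Delta(p)=\big[(p+1)^2+\xi_\star^2\big]\Big[p(p+\nu)+k(p+\alpha)\big(1+c(p+g)Y(p)\big)\Big].
$$

A nonzero imaginary root would give $Y=Z_{\rm cl}$. Moreover $\Delta(0)=(1+\xi_\star^2)k\alpha\varphi'(\xi_\star)>0$. So $\Delta$ has no root on the imaginary axis.

Move $\kappa$ towards $1$, keeping $\xi_\star,k,\alpha,\nu$ fixed. Hypothesis H$j$ persists until $\kappa=1$. There $\Delta=[(p+1)^2+\xi_\star^2][p^2+(k+\nu)p+k\alpha]$, which is Hurwitz. No root crosses the axis, so the original equilibrium is LES.

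*Step 4: global attraction.* Every solution is bounded, so its positive limit set is compact and invariant. By the Krylov–Bogolyubov theorem, this set carries an invariant probability measure. The measure defines a stationary solution of (6)–(8).

By Step 1 and (23), whose left side is nonpositive at $p=0$ by continuity, the spectral measure of $\tilde s$ is concentrated at zero. Hence $s$ is constant along almost every path. Such a path is bounded on $\mathbb R$ and satisfies $\dot h=-\alpha h$. It follows that $h=0$, $m=m_0(s)$ and $T=L$.

The limit set therefore contains the unique equilibrium. Since that equilibrium is LES, the solution converges to it. ∎

### 4.4 The global robustness margin

**Assumption 1.** The speed loop gains satisfy $K_I/K_P\le\hat R/3$.

**Theorem 1.** *Consider the motor (1) with the IFOC (2), (4), for any $D,R,\hat R,\beta>0$, $B\ge0$ and $\omega_\star\in\mathbb R$.*

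- *P1: If $\hat R/R\le2$ and Assumption 1 holds, the drive is globally orbitally stable for every load.*
- *P2: If $2<\hat R/R\le3$ and Assumption 1 holds, the same is true provided that*

$$
\frac{K_P}{D}<4\hat R+12\frac{K_I}{K_P}. \tag{24}
$$

- *P3: If $\hat R/R>3$, global orbital stability fails on an open interval of loads, whatever the gains.*

*In P1 and P2 the orbit is also LES when $\hat R/R<3$.*

**Proof.** Assumption 1 says that $\alpha\le\kappa/3$, so $\alpha\le1$ when $\kappa\le3$.

For $\kappa<1$ apply Proposition 4 with H1. For $\kappa=1$ see Remark 1. For $1<\kappa\le2$ apply H2 if $k\ge4\alpha$. Otherwise $kc<4$ and Proposition 1 applies. This proves P1.

Condition (24) reads $k<4+12\alpha/\kappa$. For $\kappa\le3$ we have $c\le2$ and $c/\kappa\le2/3$. Hence $kc<8(1+\alpha)$, and Proposition 1 gives P2.

P3 is the multiplicity of equilibria found in [7] and recalled in Section 3. ∎

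Fast speed loops may violate Assumption 1. The next theorem replaces it by a condition on the damping ratio alone.

**Theorem 2.** *Consider (1), (2), (4) with $\kappa=\hat R/R<2$. If*

$$
\frac{DK_I}{K_P^2}\le\min\Big\{\kappa,\ \frac2\kappa-1\Big\}, \tag{25}
$$

*then, for every load, the drive is globally orbitally stable and the orbit is LES. In particular, this holds for all $\kappa\in[1/4,\,8/5]$ whenever the nominal polynomial $Dp^2+K_Pp+K_I$ has real roots.*

**Proof.** Condition (25) is $\alpha\le ka_\kappa$, so Proposition 4 with H3, or Remark 1, applies. Real roots mean that $DK_I/K_P^2\le1/4$. ∎

### 4.5 Discussions

**Remark 2.** Under the assumptions of Proposition 1, regard $H$ as a function on $\mathbb S\times\mathbb R^4$. It attains its minimum on the circle $\mathcal A$ and, by (14), has no other critical point. It is thus a Mexican sombrero. Off $\mathcal A$, the closed-loop field $f$ has the port-Hamiltonian form $f=(\mathcal J-\mathcal R)\nabla H$, through the standard decomposition [11]

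$$
\mathcal R=-\frac{\dot H}{|\nabla H|^2}I>0,\qquad \mathcal J=\frac{f\,\nabla H^\top-\nabla H f^\top}{|\nabla H|^2}.
$$

As in [15], the interconnection is singular on the periodic orbit. In this sense IFOC is a sombrero energy shaping controller even when detuned, which supplies the connection asked for in [15]. This sombrero has no central peak, because the controller angle already lives on a circle. That is why stability can be global rather than almost global.

**Remark 3.** Some restriction on the integral gain is necessary, as the instabilities in [2,7] show. For $L=\nu=0$,

$$
\Delta(p)=(p+1)\big[p^3+(1+k\kappa)p^2+k\kappa(\alpha+\kappa)p+k\kappa^2\alpha\big].
$$

This is unstable when $(1+k\kappa)(\alpha+\kappa)<\kappa\alpha$, which happens for $\kappa=3$, $\alpha>3/2$ and small $k$. Hence P2 becomes false if the constant $1/3$ in Assumption 1 is replaced by any number above $1/2$. For $1\le\kappa\le2$, the proof of P1 needs only $K_I/K_P\le R$.

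**Remark 4.** We do not claim that (24) is necessary. The argument for arbitrary gains stops at $\kappa=2$ for a structural reason. Beyond that value, the instantaneous torque gain $1+cx$ in (7) is negative on part of the disc $|m|\le1$.

## 5 Direct FOC with Estimated Flux

The theorems also apply to the controller of [15] implemented without a flux sensor.

**Corollary 1.** *Assume the hypotheses of P1, P2 or Theorem 2. For the closed loop (1)–(3), the orbit $\mathcal A$, with $\hat\beta=\beta$, is asymptotically stable and attracts every solution with $\hat\psi(0)\ne0$.*

**Proof.** Let $r=\hat\beta/\beta>0$. Both $r-1$ and $\dot r$ decay exponentially. Equations (8) and the expression for $T$ in (5) are unchanged, while

$$
\frac{d}{dt}\Big(z-\frac r\kappa\Big)=-\Big(1+\frac{is}{r}\Big)\Big(z-\frac r\kappa\Big)+1-\frac{r+\dot r}{\kappa}.
$$

Hence $z$ is bounded. The imaginary part of this equation gives

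$$
T=rs-\frac{d}{dt}\big(\kappa r\operatorname{Im}z\big)+\kappa(\dot r-r-\kappa)\operatorname{Im}z.
$$

Put $\eta=h/k-\kappa r\operatorname{Im}z$. Then $(\eta,\xi)$ obeys a linear system with bounded input, whose matrix converges to the Hurwitz matrix in (10). So the solution is bounded.

In the rotating frame, its limit set is a compact invariant subset of $\{r=1\}$. There the dynamics is that of IFOC, whose only nonempty compact invariant set is the GAS equilibrium. This proves attraction. Stability follows because the system is a cascade of two asymptotically stable systems. ∎

## 6 The Voltage-Fed Motor

In a drive, the current is imposed through the stator voltage $v_s$. Returning to the original time, we add to (1) the stator equation

$$
\ell\dot u=v_s-R_su-\dot\psi, \tag{26}
$$

with leakage inductance $\ell>0$ and stator resistance $R_s\ge0$. We keep (2) and the equation for $\rho$ in (4). The current in (4) becomes the reference of a PI loop in the rotating frame:

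$$
\iota=e^{-i\rho}u-\Big(\beta+i\frac{\tau_d}{\beta}\Big),\qquad
v_s=-\frac{e^{i\rho}}{\varepsilon}(k_1\iota+k_2\chi),\qquad \varepsilon\dot\chi=\iota, \tag{27}
$$

where $k_1,k_2>0$ are fixed.

**Corollary 2.** *Assume the hypotheses of P1, P2 or Theorem 2, with $\hat R/R<3$. For each load and each compact set of initial states there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the voltage-fed drive has an exponentially stable invariant circle that attracts this set. On the circle, $\omega=\omega_\star$ and $\iota=0$.*

**Proof.** Let $X$ be the deviation of $(e^{-i\rho}\psi,\omega,\tau_I)$ from the current-fed equilibrium. The closed loop has the form

$$
\dot X=f_0(X)+f_1(X)\iota,\qquad \varepsilon\ell\,\dot\iota=-k_1\iota-k_2\chi+\varepsilon N(X,\iota),\qquad \varepsilon\dot\chi=\iota.
$$

Here $\iota$ is viewed as a real vector, and $f_0,f_1,N$ are smooth and independent of $\varepsilon$. The origin is GAS and LES for $f_0$.

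There is a smooth, proper, positive definite $W(X)$ such that, on each compact set, $W$ is comparable to $|X|^2$ and

$$
\nabla W^\top f_0\le-c_1|X|^2,\qquad |\nabla W|\le c_2|X|.
$$

To obtain it, cut off a local quadratic Lyapunov function and add a large multiple of a smooth global one [8, Thm. 4.17].

Set $\sigma=(\iota,\ \chi-\varepsilon N(0,0)/k_2)$. On compact sets, $\dot\sigma=\varepsilon^{-1}A_0\sigma+O(|X|+|\sigma|)$ with $A_0$ Hurwitz. Let $A_0^\top P_0+P_0A_0=-I$ and $V=W+\sigma^\top P_0\sigma$. For $\varepsilon\le1$, the initial states lie in one compact sublevel set of $V$. On that set,

$$
\dot V\le-c_1|X|^2+c_3|X||\sigma|-\big(\varepsilon^{-1}-c_3\big)|\sigma|^2,
$$

with positive constants independent of $\varepsilon$. For small $\varepsilon$ the right side is negative definite, which proves the claim. ∎

## 7 Concluding Remarks

A fixed PI, tuned from nominal data, makes IFOC of the current-fed motor globally orbitally stable for all loads throughout $0<\hat R/R\le3$. No tuning achieves this for a larger ratio. For $\hat R/R\le2$, under Assumption 1, the proportional gain is arbitrary.

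The following questions remain open.

- Can (24) be removed for $2<\hat R/R\le3$?
- What is the best constant in Assumption 1? It lies between $1/3$ and $1/2$.
- Which fixed current controllers make Corollary 2 global?
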